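# The Value of Attribution in Nonstochastic Bandits with Composite Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonstochastic bandit problem with composite feedback, an adversary spreads the loss of each pull over $d+1$ consecutive rounds. With $K$ arms and horizon $T$, the minimax regret is of order $\sqrt{(d+K)T}$ if every piece of loss can be traced to its pull, and $\sqrt{(d+1)KT}$ if none can. We determine the regret between these extremes. In our model each pull carries a hidden random label, whose law may depend on the arm and on a choice of the player. The player sees one possibly noisy loss total per label.

For every such mechanism, the minimax regret is $\min\{T,\sqrt{\Gamma T}\}$ up to factors logarithmic in $K$ and $d$. Here $\Gamma$ is the minimum of $\sum_S(d+\operatorname{tr}G_S^{-1})$ over partitions of the arms into groups $S$, and $G_S$ is the confusion matrix of the labels within $S$. As an application, we find the best locally private mechanism. For a constant privacy parameter and $1\le d\le K$, its regret is of order $d^{1/4}\sqrt{KT}$, while randomized response gives the same rate as having no labels.

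## 1 Introduction

An advertiser who shows an ad today is paid in clicks and purchases over the following days, mixed with the returns of all the other ads shown in the meantime. Deciding which ad produced which return is the problem of *attribution*, and in practice it is solved only in part. Campaigns carry a few discount codes, some users agree to be tracked, and privacy-preserving reporting systems coarsen identifiers, randomize them, or add noise to the counts.

Bandit theory covers the two extremes. When losses arrive with delay $d$ and their origin is known, the minimax regret is of order $\sqrt{(d+K)T}$, ignoring logarithms (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). Pike-Burke et al. (2018) removed attribution altogether in a stochastic model. Cesa-Bianchi et al. (2022) did so in the nonstochastic model of *composite anonymous feedback*, and proved that the rate becomes $\sqrt{(d+1)KT}$. Perfect attribution is therefore worth a factor of about $\sqrt{\min\{d+1,K\}}$. These results do not say how much of this factor an imperfect system recovers, or which property of the system decides it.

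We answer both questions. We keep the adversary of Cesa-Bianchi et al. (2022) and attach to each pull a hidden random label, under which its loss is reported. The player selects the law of the label from a menu that may depend on the arm. Reports may be lost, and the counters may contain Poisson noise.

Our main result (Theorems 5 and 8) is that, for every such mechanism, the minimax regret $R_T^*$ satisfies

$$
\frac1{2000}\min\left\{T,\ \frac{\sqrt{\Gamma T}}{\ln(e(d+1))\sqrt{\ln(eK)}}\right\}\ \le\ R_T^*\ \le\ 34\ln(eK)\sqrt{\Gamma T},
$$

where

$$
\Gamma=\min\sum_{S}\bigl(d+\operatorname{tr}G_S^{-1}\bigr).
$$

The minimum is over partitions of the arms into groups $S$ and over one label law per arm. Each group pays once for the delay, and pays $\operatorname{tr}G_S^{-1}$ for telling its members apart. In particular, relabeling the arms adaptively or decoding the labels nonlinearly can gain at most logarithmic factors.

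The table evaluates $\Gamma$ for several mechanisms. Here $D=d+1$, and $\asymp$ hides universal constants. The first two rows give the known rates. To our knowledge, the others are new.

| Label of a pull | $\Gamma$ |
|---|---|
| none | $DK$ |
| the arm | $d+K$ |
| one of $c$ tags, chosen by the player | $K+d\lceil K/c\rceil$ |
| the arm's category, the largest category having $k$ arms | $K+dk$ |
| the arm with probability $\delta$, otherwise a blank | $D+(K-1)\min\{D,1/\delta\}$ |
| the arm, with noise of variance $\sigma^2$ in each counter | $\asymp d+K(1+\sigma^2+\sigma\sqrt d)$ |
| $\varepsilon$-randomized response, $\varepsilon\le1$ | $\asymp D+K\min\{D,\sqrt{DK}/\varepsilon\}$ |
| the best $\varepsilon$-private label, $\varepsilon\le1$ | $\asymp D+K\min\{D,\sqrt D/\varepsilon\}$ |

For the upper bound, we play a subset of one group at a time and separate its members with a linear decoder. The subset is a random level set of the current distribution, so frequently played arms do not drown the signal of rare ones. Losses that cross block boundaries are handled by randomizing the boundaries and using stability. This idea is due to Cesa-Bianchi et al. (2022), who build on Dekel et al. (2014).

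The lower bound is the main difficulty, because the player may mix arms and label laws in any proportions and process the totals in any way. As in Cesa-Bianchi et al. (2022), the adversary pools the losses of many consecutive pulls. We show that if the pooled totals carry much information, then some group of arms has a cheap linear decoder. The proof bounds the information by spectral quantities through a Poisson approximation, and then extracts the group by a maximum-volume argument.

**Further related work.** Wang et al. (2021) and Wan et al. (2022) study fully anonymous feedback against non-oblivious delays, where the rate becomes $T^{2/3}$. Li et al. (2019) and van der Hoeven and Cesa-Bianchi (2022) consider delayed reports that name the arm but not the round. Feedback graphs (Mannor and Shamir, 2011; Alon et al., 2015) and noisy side observations (Kocák et al., 2016) interpolate between bandit and full feedback, but each observation there belongs to a known arm.

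Totals of noisy labels also appear in information theory. Tang and Polyanskiy (2023) study the capacity of a channel whose outputs are shuffled, and Han and Niles-Weed (2024) use a matrix of the same form as $G_S$ to compare shuffled and independent samples. The estimation problem behind the last two rows of the table is well understood (Kairouz et al., 2016; Wang et al., 2017; Ye and Barg, 2018). Our contribution there is the consequence for regret.

## 2 Preliminaries

Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$, and

$$
D=d+1,\qquad h=\ln(eK),\qquad \lambda=\ln(eD).
$$

Note that $\sum_{k\le K}1/k\le h$. We write $x\cdot y$ for the dot product. Other operations and inequalities between vectors are coordinatewise, and $0/0=0$.

An oblivious adversary fixes components $\ell_t^{(s)}(i)\ge0$, for $s=0,\dots,d$, such that $\ell_t(i)=\sum_s\ell_t^{(s)}(i)\le1$. If arm $i$ is pulled in round $t$, then $\ell_t^{(s)}(i)$ is charged in round $t+s$. Components with $t\le0$ are zero.

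**Definition 1 (Attribution mechanism).** Let $\mathcal B$ be a finite set of labels. A *label law* is a vector $Q\in[0,1]^{\mathcal B}$ with $\sum_bQ(b)\le1$. A *mechanism* consists of a noise level $\nu\in[0,\infty)^{\mathcal B}$ and, for each arm $i$, a compact convex *menu* $\mathcal Q_i$ of label laws that contains a nonzero law.

The player knows $d$, $T$, and the mechanism. In round $t$ it chooses an arm $I_t$ and a law $Q_t\in\mathcal Q_{I_t}$. A hidden label $B_t$ is then drawn independently. It equals $b$ with probability $Q_t(b)$, and equals $\varnothing$ (no report) with the remaining probability. The player observes only

$$
Y_t=\sum_{s=0}^d\ell_{t-s}^{(s)}(I_{t-s})\,e_{B_{t-s}}+\zeta_t\ \in\mathbb R^{\mathcal B}.
$$

Here $e_b$ is a basis vector, $e_\varnothing=0$, and the $\zeta_t$ are independent with law $\mathrm{Poi}(\nu)$, the product of Poisson laws with means $\nu(b)$.

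Convexity of the menus is no restriction, since the player can randomize among laws. A single label that is always reported, with $\nu=0$, gives composite anonymous feedback.

The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{i}\sum_{t=1}^T\ell_t(i),
$$

and $R_T^*$ is its minimax value. Counting only the components charged by round $T$ would change $R_T$ by at most $d$.

For $\mu\ge0$, let $\langle x,y\rangle_\mu=\sum_bx(b)y(b)/\mu(b)$ on the vectors that vanish wherever $\mu$ does. The associated norm and distance are $\|\cdot\|_\mu$ and $\operatorname{dist}_\mu$.

**Definition 2 (Attribution complexity).** Given a nonempty $S\subseteq[K]$ and laws $Q_i\in\mathcal Q_i$ for $i\in S$, put

$$
\mu_S=\sum_{i\in S}(Q_i+\nu),\qquad G_S=\bigl(\langle Q_i,Q_j\rangle_{\mu_S}\bigr)_{i,j\in S}.
$$

Let $\kappa(S)$ be the minimum of $\operatorname{tr}G_S^{-1}$ over the laws, where the trace is infinite if $G_S$ is singular. Then

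$$
\Gamma=\min_{\mathcal P}\sum_{S\in\mathcal P}\bigl(d+\kappa(S)\bigr),
$$

where $\mathcal P$ ranges over the partitions of $[K]$.

The minimum over laws exists because $G_S$ is continuous in them. Without noise or lost reports, $G_S$ is a confusion matrix. An observer who has a uniform prior on $S$, sees the label of a pull of $i$, and samples from the posterior names $j$ with probability $G_S(i,j)$.

Vectors $g_1,\dots,g_k$ form a *decoder* for $Q_1,\dots,Q_k$ if $g_i\cdot Q_j=\mathbb I\{i=j\}$.

**Lemma 3.** Let $Q_1,\dots,Q_k$ be label laws, let $\mu\ge\sum_jQ_j$, and let $G$ be their Gram matrix for $\langle\cdot,\cdot\rangle_\mu$. Then $G\preceq I$. A decoder exists if and only if $G$ is invertible. In that case, the least possible value of $\mu\cdot g_i^2$ is

$$
(G^{-1})_{ii}=\operatorname{dist}_\mu\bigl(Q_i,\operatorname{span}\{Q_j:j\ne i\}\bigr)^{-2}.
$$

*Proof.* By Cauchy–Schwarz, $(\sum_jx_jQ_j(b))^2\le\mu(b)\sum_jx_j^2Q_j(b)$. Dividing by $\mu(b)$ and summing over $b$ gives $G\preceq I$.

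Next, $g\cdot Q=\langle\mu g,Q\rangle_\mu$ and $\mu\cdot g^2=\|\mu g\|_\mu^2$. Decoders therefore correspond to systems biorthogonal to $(Q_j)$. These exist exactly when the $Q_j$ are linearly independent. The shortest one is the dual basis in their span, whose Gram matrix is $G^{-1}$. ∎

Thus $\kappa(S)$ is the least value of $\sum_{i\in S}\mu_S\cdot g_i^2$ over laws and decoders. Also $\kappa(S)\ge|S|$ and $d+K\le\Gamma<\infty$.

## 3 The Unmix Algorithm

Fix a partition, laws $Q_i$, and decoders $g_i$ that attain $\Gamma$. Let $S(i)$ be the group of arm $i$ and put $\kappa_i=\mu_{S(i)}\cdot g_i^2$, so that $\sum_{i\in S}\kappa_i=\kappa(S)$. Arm $i$ is always pulled with the law $Q_i$.

To *draw a plan* from a distribution $p$ on $[K]$, draw $j\sim p$, draw $\theta$ uniformly from $(0,p(j)]$, and return

$$
W=\{i\in S(j):p(i)\ge\theta\}.
$$

The pair $(S(j),\theta)$ has density $k_S(\theta)=|\{i\in S:p(i)\ge\theta\}|$. Hence, for every arm $i$ and function $f$,

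$$
\mathbb E\bigl[\mathbb I\{i\in W\}f(|W|)\bigr]=\int_0^{p(i)}k_{S(i)}(\theta)\,f\bigl(k_{S(i)}(\theta)\bigr)\,d\theta.\tag{1}
$$

Taking $f(k)=1/k$ shows that a uniform element of $W$ has law $p$.

Time is divided into blocks of $D$ rounds, and plan $n$ is drawn from a distribution $p_n$. Put

$$
\rho_n(i)=|\{j\in S(i):p_n(j)\ge p_n(i)\}|,\qquad v_n(i)=\frac{4D^2}{\rho_n(i)}+2D\kappa_i.
$$

Given a learning rate $\eta$, let $\operatorname{clip}$ be the projection onto $[-\frac1{2\eta},\frac1{2\eta}]$.

**Algorithm 1 (Unmix).** Let $w_{-1}=w_0$ be uniform on $[K]$. For $n\ge0$, draw $J_n$ uniformly from $\{n,n+1\}$, independently. Draw a plan $W_1$ from $p_1=w_{-1}$. In each block $n=1,2,\dots$:

1. Draw a plan $W_{n+1}$ from $p_{n+1}=w_{n-1}$.
2. In each round of the block, pull an independent uniform arm of $W_{J_n}$.
3. If $J_{n-1}=J_n=n$, call the block *clean* and set
$$
\widehat C_n(i)=\frac{\mathbb I\{i\in W_n\}}{p_n(i)}\;g_i\cdot\!\!\sum_{t\in\text{block }n}\!\!(Y_t-\nu),
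\qquad
z_n(i)=\operatorname{clip}\bigl(\widehat C_n(i)\bigr)-\min\Bigl\{\frac1{2\eta},\frac{\eta v_n(i)}{2p_n(i)}\Bigr\}.
$$
Otherwise set $z_n=0$.
4. Let $w_n(i)\propto w_{n-1}(i)e^{-\eta z_n(i)}$.

Decoded values can be large and of either sign. We truncate them, as is usual with heavy tails (Bubeck et al., 2013), and offset the bias by a bonus in the style of Exp3.P (Auer et al., 2002).

Split the total loss of arm $i$ over the rounds of block $n$ into the part $L_n^0(i)$ charged in block $n$ and the part $L_n^1(i)$ charged in block $n+1$. The algorithm estimates $C_n=L_{n-1}^1+L_n^0$, whose entries lie in $[0,2D]$.

The coins $J_{n-1},J_n$ are independent of $(p_n,W_n)$, so block $n$ is clean with conditional probability $1/4$. Let $\mathbb E_n$ denote expectation given $p_n$ and given that block $n$ is clean.

**Lemma 4.** For all $n$ and $i$,

$$
\mathbb E_n\widehat C_n(i)=C_n(i),\qquad
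\mathbb E_n\widehat C_n(i)^2\le\frac{v_n(i)}{p_n(i)},\qquad
\sum_iv_n(i)\le V:=6hD\Gamma.
$$

*Proof.* Condition also on $W_n$, with $i\in W_n$ and $|W_n|=k$. Let $a_t(j)\in[0,1]$ be the part of $\ell_t(j)$ charged in block $n$. Then

$$
p_n(i)\widehat C_n(i)=\sum_{t\in\text{blocks }n-1,\,n}a_t(I_t)\,g_i\cdot e_{B_t}+\sum_{t\in\text{block }n}g_i\cdot(\zeta_t-\nu).
$$

All terms are independent, and each $I_t$ is uniform on $W_n\subseteq S(i)$. By the decoder property, the mean is $C_n(i)/k$. The variance is at most

$$
\frac{2D}k\sum_{j\in W_n}Q_j\cdot g_i^2+D\,\nu\cdot g_i^2\le\frac{2D\kappa_i}k.
$$

Apply (1) with $f(k)=C_n(i)/k$ and with $f(k)=4D^2/k^2+2D\kappa_i/k$. Since $k_{S(i)}(\theta)\ge\rho_n(i)$ for $\theta\le p_n(i)$, the first two claims follow.

Finally, $\sum_{i\in S}1/\rho_n(i)\le h$, so

$$
\sum_{i\in S}v_n(i)\le4hD^2+2D\kappa(S)\le6hD\bigl(d+\kappa(S)\bigr).
$$

Summing over the groups gives the last claim. ∎

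## 4 Upper Bound

**Theorem 5.** Let $N=\lceil T/D\rceil$ and $\eta=\sqrt{\ln K/(V(N+1))}$. For every mechanism, Unmix satisfies

$$
R_T\le34\,h\sqrt{\Gamma T}.
$$

*Proof.* If $T<D$, then $R_T\le T\le\sqrt{\Gamma T}$. Assume $T\ge D$, and extend the game with zero losses to the end of block $N+1$.

We first record some properties of $z_n$. Clearly $|\eta z_n(i)|\le1$. Since $|x-\operatorname{clip}(x)|\le\eta x^2/2$, clipping changes the mean of $\widehat C_n(i)$ by at most $\eta v_n(i)/(2p_n(i))$. The bonus either equals this quantity or forces $z_n(i)\le0$. Its square is at most $v_n(i)/(4p_n(i))$, the product of the two terms in the minimum. Therefore

$$
C_n(i)-\frac{\eta v_n(i)}{p_n(i)}\le\mathbb E_nz_n(i)\le C_n(i),
\qquad
\mathbb E_n\bigl[p_n\cdot z_n^2\bigr]\le\frac94V.\tag{2}
$$

Two consecutive blocks cannot both be clean. So whenever $z_n\ne0$, we have $w_{n-1}=w_{n-2}=p_n$. The usual analysis of exponential weights, using $e^{-x}\le1-x+x^2$ for $|x|\le1$, thus gives for every arm $i^\star$

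$$
\sum_{n=1}^{N+1}\bigl(p_n\cdot z_n-z_n(i^\star)\bigr)\le\frac{\ln K}\eta+\eta\sum_{n=1}^{N+1}p_n\cdot z_n^2.
$$

Taking expectations and using (2),

$$
\mathbb E\sum_{n=1}^{N+1}\bigl(p_n\cdot C_n-C_n(i^\star)\bigr)\le\frac{4\ln K}\eta+\frac{13}4\eta V(N+1).\tag{3}
$$

The sum $\sum_nC_n(i^\star)$ is the total loss of $i^\star$. It remains to compare $\sum_np_n\cdot C_n$ with the loss of the player.

By (1), the expected loss of the pulls of block $n$ is $\frac12\mathbb E[(p_n+p_{n+1})\cdot(L_n^0+L_n^1)]$. Inequality (3) counts $\mathbb E[p_n\cdot L_n^0+p_{n+1}\cdot L_n^1]$ instead. The difference is

$$
\tfrac12\,\mathbb E\bigl[(p_{n+1}-p_n)\cdot(L_n^0-L_n^1)\bigr]\le\tfrac D2\,\mathbb E\|w_{n-1}-w_{n-2}\|_1.\tag{4}
$$

For $|x|\le1$ we have $|e^{-x}-1|\le2|x|$, and normalizing the weights at most doubles their $\ell_1$ displacement. Hence $\|w_n-w_{n-1}\|_1\le4\eta\,p_n\cdot|z_n|$. By (2) and Cauchy–Schwarz, the expectation of the right-hand side is at most $\frac32\eta\sqrt V$. Since $D\le\sqrt V/2$, the quantity in (4) is at most $\frac38\eta V$.

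Adding these differences to (3) and using $N+1\le3T/D$,

$$
R_T\le\frac{4\ln K}\eta+4\eta V(N+1)=8\sqrt{V(N+1)\ln K}\le34\,h\sqrt{\Gamma T}.\qquad∎
$$

Some logarithmic factor is necessary, since even perfectly attributed delayed feedback has regret of order $\sqrt{dT\ln K}$ or more for large $T$ (see Zimmert and Seldin, 2020).

## 5 Lower Bound

We first find a set of arms in which every group is expensive. For a nonempty $U\subseteq[K]$, let

$$
\gamma(U)=\min_{\emptyset\ne S\subseteq U}\frac{d+\kappa(S)}{|S|}.
$$

**Lemma 6.** There is a nonempty $U\subsetneq[K]$ with $|U|\,\gamma(U)\ge\Gamma/(2h)$.

*Proof.* We use the greedy covering argument (Chvátal, 1979). Let $M=\max_U|U|\gamma(U)$. Starting from $U=[K]$, repeatedly remove a set $S$ that attains $\gamma(U)$. Its cost $d+\kappa(S)$ is at most $M|S|/|U|$. The resulting partition costs at most $M\sum_{k\le K}1/k$, so $M\ge\Gamma/h$.

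If the maximizer is $[K]$, delete one arm. This at most halves $|U|$ and does not decrease $\gamma(U)$. ∎

Fix this $U$ and write $\gamma=\gamma(U)$. Let $m=\lfloor d/2\rfloor+1$, so that $D/2\le m\le D$.

A *batch* is a list of at most $m$ pulls $(i_t,Q_t)$ with $i_t\in U$ and $Q_t\in\mathcal Q_{i_t}$. Its *outcome* is generated as follows. Draw uniform signs $\xi\in\{-1,1\}^U$. Given $\xi$, draw independent vectors $X_t\in\{0\}\cup\{e_b:b\in\mathcal B\}$ with means $\frac{3+\xi_{i_t}}8Q_t$, and an independent $\zeta\sim\mathrm{Poi}(m\nu)$. The outcome is

$$
Y=\sum_tX_t+\zeta.
$$

The next lemma is the core of the lower bound, and is proved in Appendices A and B. We write $\mathrm I$ for mutual information in nats.

**Lemma 7.** Every batch satisfies $\mathrm I(\xi;Y)\le50\,\lambda^2D/\gamma$.

**Theorem 8.** For every mechanism and every $T$,

$$
R_T^*\ge\frac1{2000}\min\Bigl\{T,\ \frac{\sqrt{\Gamma T}}{\lambda\sqrt h}\Bigr\}.
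$$

*Proof.* Let

$$
\Delta=\min\Bigl\{\frac12,\ \frac1{30\lambda}\sqrt{\frac\Gamma{hT}}\Bigr\}.
$$

Divide time into *stages* of $m$ rounds. The *window* of a stage consists of its last round and the next $m-1$ rounds. Different stages have disjoint windows.

In each stage the adversary draws fresh independent signs $\xi$. Given these, the losses of arm $i\in U$ are independent Bernoulli variables with mean $(3+\xi_i)/8$. Arms outside $U$ have constant loss $3/8-\Delta/16$. Each loss is charged in one piece, at an independent uniform round of the window. The delay is at most $2m-2\le d$.

Under $\mathbb P_0$ all signs are uniform. Under $\mathbb P_j$, for $j\in U$, the sign $\xi_j$ has mean $-\Delta$ in every stage. The mean loss of an arm in $U$ is thus $3/8$, except that arm $j$ has mean $3/8-\Delta/8$ under $\mathbb P_j$.

Suppose that at the end of each stage the player is told a vector $Y$: the label totals, over the whole window, of the noise and of the losses of its pulls in $U$. The player can then simulate the true feedback. Indeed, given $Y$, the units counted in $Y$ fall in independent uniform rounds of the window, and the rest of the feedback has a known law. We may therefore assume that the player sees only these vectors.

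Given the player's randomness and the earlier vectors, its pulls in $U$ during a stage form a fixed batch. Under $\mathbb P_0$, the vector $Y$ is the outcome of this batch.

Let $f_j=\mathbb E_0[\xi_j\mid Y]$ in this stage. The likelihood ratio of $Y$ between $\mathbb P_j$ and $\mathbb P_0$ is $1-\Delta f_j$. We have $\mathbb E_0f_j=0$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. So the stage contributes at most $\Delta^2\mathbb E_0f_j^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, computed on the player's history.

By Pinsker's inequality and the independence of the signs,

$$
\sum_{j\in U}\mathbb E_0f_j^2\le2\sum_{j\in U}\mathrm I(\xi_j;Y)\le2\,\mathrm I(\xi;Y).
$$

At most $2T/D$ stages are completed. By Lemmas 7 and 6, some $j\in U$ has

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{200\Delta^2\lambda^2T}{|U|\gamma}\le\frac{400\Delta^2\lambda^2hT}\Gamma\le\frac49.
$$

The total variation distance between the two histories is then at most $1/2$.

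Let $T_U$ be the number of pulls in $U$. The expected regret is at least $\frac\Delta{16}\mathbb E_0T_U$ under $\mathbb P_0$, and at least $\frac\Delta{16}(T-\mathbb E_jT_U)$ under $\mathbb P_j$. These two quantities sum to at least $\Delta T/32$. Hence $R_T^*\ge\Delta T/64$. ∎

## 6 Private Attribution

Theorems 5 and 8 reduce the design of a mechanism to the minimization of $\Gamma$. We carry this out under a local privacy constraint.

Call a mechanism *$\varepsilon$-private* if $\nu=0$, all the laws in all its menus are probability vectors, and any two of them satisfy $Q\le e^\varepsilon Q'$. The constraint applies to the label of a report, and not to its value or arrival time.

**Corollary 9.** For every $\varepsilon>0$, the infimum of $\Gamma$ over $\varepsilon$-private mechanisms is, up to universal constants,

$$
\Gamma_\varepsilon=d+K+K\min\Bigl\{D,\ \frac{\sqrt D}{\sinh(\varepsilon/2)}\Bigr\}.
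$$

The best regret attainable with such a mechanism is therefore $\min\{T,\sqrt{\Gamma_\varepsilon T}\}$, up to factors logarithmic in $K$ and $d$.

Appendix C proves this and verifies the rest of the table. For constant $\varepsilon$, $1\le d\le K$, and large $T$, the rate is $d^{1/4}\sqrt{KT}$. Any constant number of exact tags leaves the rate at $\sqrt{dKT}$. A private label carrying less than one bit of information about the arm can thus be polynomially more useful than any fixed number of exact bits.

## 7 Conclusions

One quantity, $\Gamma$, determines the minimax regret of every attribution mechanism in Definition 1, for all horizons and up to factors logarithmic in $K$ and $d$. The additive cost of delay under perfect attribution and its multiplicative cost under anonymity correspond to the two trivial partitions of the arms.

We have not determined the exact logarithmic factors, or whether a nearly optimal partition can always be found efficiently. The lower bound also leaves open mechanisms that credit one pull to several labels at once.

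## Appendix A. A Spectral Bound on Information

For a batch, put

$$
\mu=\sum_tQ_t+m\nu,\qquad u_i=\sum_{t:\,i_t=i}Q_t.
$$

Let $G$ be the Gram matrix of the $Q_t$ and $F$ the Gram matrix of the $u_i$, both for $\langle\cdot,\cdot\rangle_\mu$. Labels with $\mu(b)=0$ are ignored.

We use the modified logarithmic Sobolev inequality of Bobkov and Ledoux (1998), tensorized. If $y\sim\mathrm{Poi}(a)$ and $f>0$, then

$$
\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef\le\sum_ba(b)\,\mathbb E\frac{(f(y+e_b)-f(y))^2}{f(y)}.\tag{5}
$$

Applying it to $f+\delta$ and letting $\delta\downarrow0$ extends it to every $f\ge0$ such that $f(y)=0$ implies $f(y+e_b)=0$.

**Lemma 10.** Every batch satisfies $\mathrm I(\xi;Y)\le\ln\det(I+F)+\operatorname{tr}G$.

*Proof.* The first step is a multivariate version of an argument of Kontoyiannis et al. (2005). Fix $\xi$ and let $P_\xi$ be the law of $Y$. Write

$$
x_t=\mathbb EX_t\le Q_t/2,\qquad \pi_t=\mathbb P(X_t=0)\ge1/2,\qquad \mu_\xi=\mathbb EY\ge\mu/4.
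$$

Computing $\mathbb E[Y(b)\mathbb I\{Y=y+e_b\}]$ one summand of $Y$ at a time gives

$$
(y(b)+1)P_\xi(y+e_b)=\sum_t\frac{x_t(b)}{\pi_t}\,\mathbb P(X_t=0,\,Y=y)+m\nu(b)P_\xi(y).
$$

Let $f$ be the density of $P_\xi$ with respect to $\mathrm{Poi}(\mu_\xi)$. The identity shows that (5) applies to $f$, and that

$$
\mu_\xi(b)\Bigl(\frac{f(Y+e_b)}{f(Y)}-1\Bigr)=\mathbb E\Bigl[\sum_tx_t(b)\Bigl(\frac{\mathbb I\{X_t=0\}}{\pi_t}-1\Bigr)\Bigm|Y\Bigr].
$$

The variables $\mathbb I\{X_t=0\}/\pi_t-1$ are independent and centered, with variance at most 1. By (5) and Jensen's inequality,

$$
\mathrm{KL}\bigl(P_\xi\,\|\,\mathrm{Poi}(\mu_\xi)\bigr)\le\sum_{t,b}\frac{x_t(b)^2}{\mu_\xi(b)}\le\operatorname{tr}G.\tag{6}
$$

Now let $\xi$ be random. Let $Z$ be the sum of $\sum_i\xi_iu_i$ and an independent Gaussian vector that is standard for $\langle\cdot,\cdot\rangle_\mu$. The covariance of $\sum_i\xi_iu_i$ has the same nonzero eigenvalues as $F$. The Gaussian maximum-entropy bound gives

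$$
\mathrm I(\xi;Z)\le\tfrac12\ln\det(I+F).
$$

Put $\bar\mu=\mathbb E[\mu_\xi\mid Z]\ge\mu/4$. The vector $\mu_\xi$ is a constant plus $\frac18\sum_i\xi_iu_i$. Comparing $\bar\mu$ with the best linear estimator,

$$
\mathbb E\|\mu_\xi-\bar\mu\|_\mu^2\le\tfrac1{64}\operatorname{tr}\bigl(F(I+F)^{-1}\bigr)\le\tfrac1{64}\ln\det(I+F).
$$

Given $\xi$, the vectors $Y$ and $Z$ are independent. Also, the log-likelihood ratio of two Poisson laws is affine, and $P_\xi$ has mean $\mu_\xi$. Hence

$$
\begin{aligned}
\mathrm I(\xi;Y\mid Z)&\le\mathbb E\,\mathrm{KL}\bigl(P_\xi\,\|\,\mathrm{Poi}(\bar\mu)\bigr)\\
&=\mathbb E\,\mathrm{KL}\bigl(P_\xi\,\|\,\mathrm{Poi}(\mu_\xi)\bigr)+\mathbb E\,\mathrm{KL}\bigl(\mathrm{Poi}(\mu_\xi)\,\|\,\mathrm{Poi}(\bar\mu)\bigr)\\
&\le\operatorname{tr}G+4\,\mathbb E\|\mu_\xi-\bar\mu\|_\mu^2.
\end{aligned}
$$

The last step uses (6) and $a\ln(a/a')-a+a'\le(a-a')^2/a'$. We conclude by $\mathrm I(\xi;Y)\le\mathrm I(\xi;Z)+\mathrm I(\xi;Y\mid Z)$. ∎

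## Appendix B. From Information to Decoders

We bound the two terms of Lemma 10 using only the fact that

$$
\gamma|S|\le d+\kappa(S)\qquad\text{for every nonempty }S\subseteq U.\tag{7}
$$

The first lemma shows that the laws are close to a subspace of small dimension. Like the construction of barycentric spanners (Awerbuch and Kleinberg, 2004), it maximizes a determinant.

**Lemma 11.** Let $A\subseteq U$ and $r\ge1$. For $i\in A$, let $\mathcal R_i\subseteq\mathcal Q_i$ be finite and nonempty. Suppose that $r\sum_{i\in A}(Q_i+\nu)\le\mu$ for every choice of $Q_i\in\mathcal R_i$.

Then there are $S\subseteq A$ with $|S|\le2D/\gamma$ and laws $Q_i\in\mathcal R_i$, $i\in S$, whose span $E$ satisfies

$$
\operatorname{dist}_\mu(Q,E)^2\le\frac2{r\gamma}\qquad\text{for all }j\in A\setminus S\text{ and }Q\in\mathcal R_j.
$$

*Proof.* Choose $S$ and the laws to maximize the determinant of $\frac{r\gamma}2(\langle Q_i,Q_j\rangle_\mu)_{i,j\in S}$, where the empty set has value 1. Adding a new arm with law $Q$ multiplies the determinant by $\frac{r\gamma}2\operatorname{dist}_\mu(Q,E)^2$. This gives the distance bound.

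Removing an arm cannot increase the determinant either. So each chosen law has squared distance at least $2/(r\gamma)$ from the span of the others. By Lemma 3, there is a decoder with $\mu\cdot g_i^2\le r\gamma/2$ for all $i\in S$.

If $S\ne\emptyset$, then $\mu_S\le\mu/r$ gives $\kappa(S)\le\gamma|S|/2$, and (7) gives $|S|\le2d/\gamma$. ∎

An arm that uses many different laws can make $\operatorname{tr}G$ large by itself. Deleting its pulls lowers $\mu$, which may create the same problem for another arm. The second lemma shows that this process stops quickly.

**Lemma 12.** From any batch one can delete the pulls of at most $5D/\gamma$ arms so that the remaining batch, with its own $\mu$, satisfies

$$
\sum_{t:\,i_t=i}\|Q_t\|_\mu^2\le16\lambda+1\qquad\text{for every arm }i.\tag{8}
$$

*Proof.* While some arm violates (8), delete its pulls. Name the deleted arms $1,\dots,k$ in order, and assume $k\ge1$. We construct a cheap decoder for half of them.

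Let $\mu_i$ be the value of $\mu$ just before arm $i$ is deleted, so that $\mu_i\ge u_i+\dots+u_k+m\nu$. Let $u=u_1+\dots+u_k$, whose entries sum to at most $D$. For a pull $t$ of arm $i\le k$, define

$$
\phi_t(b)=\frac{Q_t(b)}{\mu_i(b)}\,\mathbb I\Bigl\{\mu_i(b)>\frac{u(b)}D\Bigr\}\in[0,1],
\qquad a_t=\phi_t\cdot Q_t,
\qquad \tau_i=\sum_{t:\,i_t=i}a_t.
$$

A label discarded by the indicator contributes at most $u_i(b)\le\mu_i(b)\le u(b)/D$ to $\sum_{t:i_t=i}\|Q_t\|_{\mu_i}^2$. These contributions total at most 1, so $\tau_i\ge16\lambda$. Moreover, for each $b$ with $u(b)>0$,

$$
\sum_t\phi_t(b)\le\sum_{i=1}^k\frac{u_i(b)}{\max\{u_i(b)+\dots+u_k(b),\,u(b)/D\}}\le\int_0^{u(b)}\frac{dx}{\max\{x,u(b)/D\}}=\lambda.\tag{9}
$$

Independently for each $i\le k$, select a pull $t(i)$ of arm $i$, giving probability $a_t/\tau_i$ to pull $t$. Put

$$
\psi_i=\phi_{t(i)}/a_{t(i)},\qquad M_{ij}=\psi_i\cdot Q_{t(j)}.
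$$

The matrix $M$ is nonnegative and has unit diagonal. By (9), $\sum_i\mathbb E\psi_i\le1/16$ coordinatewise. Independence then gives $\mathbb E\sum_{i\ne j}M_{ij}\le k/16$. Also $\mathbb E\sum_i1/a_{t(i)}\le D/16$. So some selection satisfies both

$$
\sum_{i\ne j}M_{ij}\le\frac k8\qquad\text{and}\qquad\sum_i\frac1{a_{t(i)}}\le\frac D8.
$$

Discard every index whose off-diagonal row sum or column sum exceeds $1/2$. A set $S$ of at least $k/2$ arms remains. By the Schur test, the principal submatrix $M_S$ satisfies $\|M_S-I\|\le1/2$ in operator norm, so $\|M_S^{-1}\|\le2$.

The vectors $g_i=\sum_{j\in S}(M_S^{-1})_{ij}\psi_j$ form a decoder for the laws $Q_{t(i)}$, $i\in S$. They satisfy $\sum_{i\in S}g_i^2\le4\sum_{j\in S}\psi_j^2$ coordinatewise.

For $j\in S$, we have $\psi_j\le1/a_{t(j)}$ and $|S|\nu\le m\nu\le\mu_j$. Therefore

$$
\mu_S\cdot\psi_j^2\le\frac1{a_{t(j)}}\sum_{l\in S}M_{jl}+\mu_j\cdot\psi_j^2\le\frac{3}{2a_{t(j)}}+\frac1{a_{t(j)}}.
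$$

Thus $\kappa(S)\le4\cdot\frac52\cdot\frac D8=\frac54D$. By (7), $\gamma k/2\le\frac94D$, and so $k\le5D/\gamma$. ∎

*Proof of Lemma 7.* Apply Lemma 12. The signs and reports of the deleted arms are independent of all the other signs, the other reports, and the noise. Revealing their contribution to $Y$ separately shows that $\mathrm I(\xi;Y)$ is at most $(5\ln2)D/\gamma$ plus the information of the remaining batch. We apply Lemma 10 to that batch.

*The trace term.* Use Lemma 11 with $r=1$, with $A$ the set of arms that are pulled, and with $\mathcal R_i$ the set of laws used by arm $i$.

By (8), the pulls of arms in $S$ contribute at most $(16\lambda+1)|S|$ to $\operatorname{tr}G=\sum_t\|Q_t\|_\mu^2$. For the other pulls, the squared distances to $E$ sum to at most $2D/\gamma$. Their squared projections onto $E$ sum to at most $\dim E\le|S|$, because $G\preceq I$. Hence

$$
\operatorname{tr}G\le(32\lambda+6)D/\gamma.
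$$

*The determinant term.* Let $n_i$ be the number of pulls of arm $i$. For each power of two $r\le D$, use Lemma 11 with

$$
A=\{i:r\le n_i<2r\},\qquad \mathcal R_i=\{u_i/n_i\}.
$$

These laws belong to the menus by convexity. The hypothesis of the lemma holds because $r\le n_i$ on $A$ and $r|A|\le m$.

There are at most $1+\log_2D\le3\lambda/2$ values of $r$. The sum $E'$ of the resulting subspaces therefore satisfies

$$
\dim E'\le\frac{3\lambda D}\gamma,\qquad\sum_i\operatorname{dist}_\mu(u_i,E')^2\le\sum_i\frac{4n_i}\gamma\le\frac{4D}\gamma.
$$

By the Eckart–Young theorem, the eigenvalues of $F$ after the largest $\dim E'$ sum to at most $4D/\gamma$. Every eigenvalue is at most $\operatorname{tr}F\le\sum_{i,b}u_i(b)\le D$, and $\ln(1+D)\le\lambda$. So

$$
\ln\det(I+F)\le(3\lambda^2+4)D/\gamma.
$$

The three contributions add up to at most $(3\lambda^2+32\lambda+14)D/\gamma\le50\lambda^2D/\gamma$. ∎

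## Appendix C. Computing $\Gamma$

Write $k=|S|$. We use two elementary facts.

First, a bound $\kappa(S)\ge f(|S|)$ for all $S$ implies $\Gamma\ge K\min_{k\in[K]}(d+f(k))/k$. Conversely, a bound $\kappa(S)\le f(|S|)$ with $f$ nondecreasing implies that $\Gamma$ is at most twice this quantity, by using $\lceil K/k\rceil$ groups.

Second, for every $\theta>0$,

$$
K\min_{k\in[K]}\Bigl(\frac Dk+(k-1)\theta\Bigr)\asymp D+K\min\{D,\sqrt{D\theta}\}.\tag{10}
$$

For the upper bound in (10), try $k=1$ and $k=\min\{K,\lceil\sqrt{D/\theta}\,\rceil\}$. For the lower bound, use $D/k\ge D/K$ and, when $k\ge2$, $D/k+k\theta/2\ge\sqrt{2D\theta}$.

**Exact labels.** If the arms of $S$ can receive distinct deterministic labels, then $G_S=I$ and $\kappa(S)=k$. In the first four rows of the table, the laws of every other set are linearly dependent. So $\Gamma$ equals $K$ plus $d$ times the least possible number of groups, which gives those rows.

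**The arm with probability $\delta$.** Here $G_S=\delta I+\frac{1-\delta}k\mathbf 1\mathbf 1^\top$, so $\kappa(S)=1+(k-1)/\delta$. A partition into $r$ groups costs $rD+(K-r)/\delta$, which is smallest at $r=1$ or $r=K$.

**Noisy counters.** With $Q_i=e_i$ and $\nu\equiv\sigma^2$, we get $\kappa(S)=k+k^2\sigma^2$. The cost per arm is $1+\sigma^2+d/k+(k-1)\sigma^2$. Apply (10) with $d$ in place of $D$, and note that $\sigma\sqrt d\le\sigma^2$ whenever $d<\sigma\sqrt d$.

**Randomized response.** Here $Q_i=\alpha\mathbf 1+\beta e_i$, with $\alpha=1/(K-1+e^\varepsilon)$ and $\beta=(e^\varepsilon-1)\alpha$. The matrix $G_S$ has eigenvalue 1 on $\mathbf 1$, and eigenvalue $\beta^2/(k\alpha+\beta)$ on its orthogonal complement. For $\varepsilon\le1$, the latter is of order $\varepsilon^2/(kK)$. Apply (10) with $\theta=K/\varepsilon^2$.

*Proof of Corollary 9.* Let $s=\sinh(\varepsilon/2)$. Take any $\varepsilon$-private mechanism, a set $S$, and laws $Q_i$ with average $\bar Q$.

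For a label $b$ with $\bar Q(b)>0$, the numbers $Q_i(b)/\bar Q(b)$, $i\in S$, have mean 1 and lie in an interval $[a,e^\varepsilon a]$. Their variance is therefore at most $(1-a)(e^\varepsilon a-1)\le s^2$. Averaging over $b\sim\bar Q$ gives $\operatorname{tr}G_S\le1+s^2$.

Since $G_S\mathbf 1=\mathbf 1$, the other $k-1$ eigenvalues sum to at most $s^2$. By Cauchy–Schwarz,

$$
\kappa(S)\ge1+\frac{(k-1)^2}{s^2}.
$$

The cost per arm is thus at least $D/k+(k-1)/(2s^2)$. Together with (10) and $\Gamma\ge d+K$, this proves the lower bound.

For the upper bound, use the optimized unary encoding of Wang et al. (2017). A label is a vector $b\in\{0,1\}^K$ of independent bits. The bit of the pulled arm has mean $1/2$, and all other bits have mean $q=1/(e^\varepsilon+1)$. Likelihood ratios are at most $(1-q)/q=e^\varepsilon$, so the mechanism is $\varepsilon$-private.

The vectors $g_i(b)=(b_i-q)/(\frac12-q)$ form a decoder. Direct computation gives $Q_j\cdot g_i^2=1/s^2$ for $j\ne i$, and $Q_i\cdot g_i^2=2+1/s^2$. Hence $\kappa(S)\le2k+k^2/s^2$, while singletons have $\kappa(S)=1$.

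The cost per arm is at most $2+D/k+2(k-1)/s^2$, and (10) completes the proof. ∎
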